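# A Square-Root Law for Estimating Transfer Entropy in Large Networks with Long Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer entropy (TE) is usually wanted between two signals inside a much larger recorded system, where it depends on all the parameters and on the infinite past. We study $D$ fully observed binary series with mixing time $\tau$. Each is driven by an unknown hashcode of the history, chosen from a known family, such as a few unknown lags of unknown series. We assume that codes take boundedly many values and that no possible combination of two codes and an outcome is rare.

We prove that the TE between any two known readouts with fixed finite alphabets can be estimated to fixed accuracy from order $\sqrt{D\tau}+\tau$ time steps, times one factor logarithmic in $D$, $\tau$ and the family size. For $\tau\gtrsim\log D$, a worst-case lower bound matches up to that factor, and estimators that see only the two signals can require order $D+\tau$ steps. If the hash functions are known, resampling within hashcode bins needs only order $\tau\log(D\tau)$ steps. The guarantees are statistical, and the estimators are not computationally efficient.

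## 1 INTRODUCTION

Transfer entropy measures how much the past of one time series improves the forecast of another (Schreiber, 2000). In neuroscience and finance, the two series are often read out of a system with many recorded components. Each component may respond to a few others, at unknown and possibly long lags. Even when every component follows a simple rule, the pair typically has infinite memory and no simple description.

Garg et al. (2022) estimate TE in such settings by subtracting the in-sample log likelihoods of two discriminators. To prevent overfitting, they generate synthetic data inside the bins of a hash function. They observe that the bias is a difference of two Kullback–Leibler (KL) errors, but do not bound these errors at a finite sample size. The question behind their work therefore remains: *how long must the record be, as the history grows in width and in depth?*

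We answer it for fully observed binary networks whose dynamics are driven by hashcodes, under a mixing condition and a condition that excludes rare bins. The table gives orders of magnitude for binary readouts, a fixed small accuracy, a fixed small lower bound on bin probabilities, hash families of size polynomial in $D$, and $\tau\gtrsim\log D$.

| Information available | Steps sufficient | Steps necessary in the worst case |
|---|---|---|
| Source and target only | | $D+\tau$ |
| All series, hash functions unknown | $(\sqrt{D\tau}+\tau)\log(D\tau)$ | $\sqrt{D\tau}+\tau$ |
| All series, hash functions known | $\tau\log(D\tau)$ | $\tau$ |

The middle row is the main result. When $\tau\le D$, the cost is the square root of the size of a $D\times\tau$ history. In comparison, learning the joint law of even $D$ independent coins takes order $D$ samples. We assume no minimum strength for the dependencies and no smoothness of the readouts. The network may therefore amplify many undetectable dependencies into a large effect on the target.

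The proof rests on an information inequality, which bounds the KL error of a forecast by the geometric mean of two budgets. One is the entropy of the readouts. The other is the total that can ever be learned about each series separately.

Sec. 2 gives the model and related work. Sec. 3 presents the estimators and their guarantees, and Sec. 4 the lower bounds. Proofs are in Appendix A.

## 2 BACKGROUND & RELATED WORKS

Logarithms are natural, $h$ without a subscript in $h(\cdot)$ of a number is binary entropy, and $c,C$ are positive absolute constants that may change between occurrences.

Let $Z_t\in\{\pm1\}^D$, and let $S_t=(Z_{t-\ell+1},\dots,Z_t)$ be the *state*. The *context* of series $i$ at time $t$ is $\Psi_t^i=(S_{t-1},Z_t^1,\dots,Z_t^{i-1})$.

Fix $\mu\in(0,1/2]$. Series $i$ has a known family $\mathcal F_i$ of at most $\Gamma$ hash functions of its context, each taking at most $1/\mu$ values. A *network* $\theta$ specifies for each $i$ a function $f_i\in\mathcal F_i$ and a table $p_i$, with
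$$\mathbb P(Z_t^i=z\mid\text{all earlier coordinates})=p_i\big(z\mid f_i(\Psi_t^i)\big).$$

The source $X_t$ and target $Y_t$ are arbitrary known functions of $S_t$, called *readouts*. They may be single series or quantized population averages. Put $V_t=(X_t,Y_t)$, and let $A\ge4$ be the product of the two alphabet sizes.

Fix an integer $\tau\ge\ell$. We call all these known ingredients a *design*. Its class $\Theta$ consists of the networks that satisfy two conditions.

**(A1) Mixing.** For any two initial states, the laws of $S_\tau$ are within total variation $1/2$.

**(A2) No rare cells.** For all $i$ and $f,f'\in\mathcal F_i$, every *cell* $\{f(\Psi_t^i)=b,\ f'(\Psi_t^i)=b',\ Z_t^i=z\}$ has stationary probability either $0$ or at least $\mu$.

By (A1) the stationary law is unique. By (A2), at a context of positive stationary probability, each outcome has conditional probability $0$ or at least $\mu$. We observe $Z_1,\dots,Z_n$ from the stationary process and estimate
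$$\mathcal T=H(Y_1\mid Y_{\le0})-H(Y_1\mid V_{\le0}).\tag{1}$$

The basic example is the *$s$-sparse family*, which contains all projections of the context onto $s$ coordinates. If every transition probability is at least $\eta$, then (A2) holds automatically with $\mu=\eta^{2s+1}$.

### 2.1 RELATED WORKS: TE ESTIMATORS

Nearest neighbor methods (Kraskov et al., 2004) and neural methods (Zhang et al., 2019; Garg et al., 2022) are applied to the source and target themselves. The first row of the table limits every such method.

Finite-sample and limit theorems for plug-in estimators were proved by Quinn et al. (2015) and Kontoyiannis and Skoularidou (2016). To recover the infinite-past rate, they require the relevant marginal processes to be Markov. Schamberg and Coleman (2019) show how restrictive this is. They also note that the Gaussian remedy of deriving the restricted model from the full one (Barnett and Seth, 2014) has no clear extension to general Markov processes. Our estimators give such an extension within the class above.

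Zheng and Lamperski (2025) give Gaussian error bounds that grow polynomially with dimension. Santana and Ferreira (2026) prove concentration of empirical TE for chains with unbounded memory. Han et al. (2018) show that estimating the entropy rate of a large reversible Markov chain, under mixing conditions, saves only a logarithmic factor over its parameter count.

The closest approach is estimation by universal compression (Jiao et al., 2013), and our first estimator has the same log-ratio form. Sharan et al. (2018) and Han et al. (2024) control infinite memory through the information held in the state, an idea we use in Lemma 2. Compressing our network gives a bias bound of order $D/n$, up to logarithms. Our results apply where that bound is vacuous.

Square-root dependence on dimension is known for certain *testing* problems in Bayesian networks (Canonne et al., 2017). Barnes et al. (2020) bound the Fisher information of a short message by its length, which is close in spirit to our first budget. Our second budget resembles the entropy argument of correlation rounding (Raghavendra and Tan, 2012).

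## 3 TRANSFER ENTROPY ESTIMATOR

A law $Q$ on readout blocks $v_1^L$ supplies both discriminators through its conditionals. Define its score by
$$\phi(Q;v_1^L)=\sum_{t=1}^L\log\frac{Q(y_t\mid v_1^{t-1})}{Q(y_t\mid y_1^{t-1})},\qquad F(Q)=\mathbb E_Q\,\phi(Q;V_1^L).\tag{2}$$
We forecast each block of readouts from the earlier record of *all* the series. Within the block, the discriminators see only the readouts.

**Algorithm 1 (unknown hash functions).** Put $\Lambda=\log(nD\Gamma/\mu)$, $n_1=\lfloor n/2\rfloor$ and $\gamma=8\sqrt{\Lambda/(n\mu)}$. Call $\ell+1,\dots,n_1$ the training times.

1. *Screen.* Let $\hat\Theta$ be the set of $\theta\in\Theta$ such that:
   - (a) the observed $Z_1^{n_1}$ has positive stationary probability under $\theta$;
   - (b) every cell of positive stationary probability under $\theta$ occurs at a training time;
   - (c) for all $i$ and $f'\in\mathcal F_i$, and every value $(b,b')$ of $(f_i,f')$ seen in training, the frequency of $Z^i=+1$ at those times is within $\gamma$ of $p_i(+1\mid b)$.

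   If $\hat\Theta$ is empty, return $0$.
2. *Forecast.* Cut the remaining record into $K=\lfloor(n-n_1)/L\rfloor$ blocks of length $L$. Let $U_k$ be the readouts in block $k$, and $P_k$ their conditional law given all earlier data. Choose forecasts $Q_k\ge A^{-L}/(K+1)$, as functions of the data before block $k$, to minimize
$$\sup_{\theta\in\hat\Theta}\ \sum_{k=1}^K\mathbb E_\theta\big[\mathrm{KL}(P_k\Vert Q_k)\mid Z_1^{n_1}\big].$$
3. *Score.* Return $\hat{\mathcal T}=\frac1{KL}\sum_k\phi(Q_k;U_k)$, clipped to $[0,\log A]$.

### 3.1 RESAMPLING WITHIN HASHCODE BINS

When the hash functions are known ($\Gamma=1$), a version of the within-bin data generation of Garg et al. (2022) does better. The important modification is that each synthetic time step uses its own part of the data.

**Algorithm 2 (known hash functions).**

1. For each series $i$ and code $b$, collect the first $KLm$ outcomes observed with that code after time $\ell$. Divide them in order among $K$ tables, so that each table gives $m$ outcomes to each triple $(i,b,t)$ with $t\le L$.
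2. Each table defines a synthetic run of length $L$, started from the observed $S_\ell$. At step $t$, series $i$ computes its code $b$ and draws uniformly from the outcomes given to $(i,b,t)$. Let $\hat P_k$ be the law of the readouts under table $k$.
3. Return $\hat{\mathcal T}=\frac1{KL}\sum_kF(\hat P_k)$. If a reachable bin has too few outcomes, return $0$.

Here $F(\hat P_k)$ is the difference of the in-sample losses of two unrestricted discriminators trained on unlimited synthetic data.

### 3.2 THEORETICAL ANALYSIS

**Theorem 1.** *For every design and $\varepsilon\in(0,1)$, suppose that*
$$n\ \ge\ \frac{C\Lambda}{\mu^2}\left(\frac{\sqrt{D\tau}}{\varepsilon^{3/2}}+\frac{\tau}{\varepsilon^3}\right).\tag{3}$$
*Then Algorithm 1, with a suitable $L$ of order $\tau/\varepsilon$, satisfies $\mathbb E|\hat{\mathcal T}-\mathcal T|\le\varepsilon\log A$ for every $\theta\in\Theta$.*

**Corollary 1.** *Fix $s,\eta,A$ and the accuracy. Suppose each series depends on at most $s$ unknown coordinates of its context, all transition probabilities are at least $\eta$, and (A1) holds. Then $O\big((\sqrt{D\tau}+\tau)\log(D\tau)\big)$ steps suffice.*

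This follows from $\mu=\eta^{2s+1}$ and $\log\Gamma\le s\log(D(\ell+1))$.

Screening determines each conditional law to within about $n^{-1/2}$. Summed over the $D$ series, this still allows a KL error of about $D/n$ per step. The next theorem shows that far less of this error needs to reach the readouts. It assumes no hashing, stationarity or mixing.

**Theorem 2.** *Let $\mathcal P$ be a family of laws of finite-valued variables $(Z_t^i)_{t\le KL,\,i\le D}$, ordered by time and then by series. Split time into blocks $B_1,\dots,B_K$ of length $L$. Let $U_k$ be a function of $B_{\le k}$ with values in a set of size $A^L$. Assume the following for all $P,P'\in\mathcal P$, at every coordinate and every preceding history $x$ that is possible under both.*

1. *$P(z\mid x)\le(1+\delta)P'(z\mid x)$ for all $z$.*
2. *There are labelings $w_1,\dots,w_D$ of $\mathcal P$, each with at most $e^R$ values, such that $w_i(P)=w_i(P')$ implies $\mathrm{KL}(P(\cdot\mid x)\Vert P'(\cdot\mid x))\le1/(KLD)$ at the coordinates of series $i$.*

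*Then there are forecasts $Q_k(\cdot\mid B_{<k})\ge A^{-L}/(K+1)$ with*
$$\sup_{P\in\mathcal P}\sum_{k=1}^K\mathbb E_P\,\mathrm{KL}\big(P_{U_k\mid B_{<k}}\Vert Q_k\big)\ \le\ \delta L\sqrt{KDR\log A}+2.\tag{4}$$

**Remark:** The usual mixture over label vectors gives $DR+1$ in place of (4), or about $DR/n$ per step when $n\approx KL$. With $\delta\approx n^{-1/2}$, (4) gives about $\sqrt{DLR\log A}/n$. Blocks of length comparable to $\tau$ capture the memory, which explains the rate $\sqrt{D\tau}$.

With known hash functions, the dimension enters only through a logarithm.

**Theorem 3.** *For every design with $\Gamma=1$ and every $\varepsilon\in(0,1)$, suppose that $n\ge C\mu^{-2}\tau(\varepsilon^{-4}+\Lambda)$. Then Algorithm 2, with suitable $K,L,m$, satisfies $\mathbb E|\hat{\mathcal T}-\mathcal T|\le\varepsilon\log A$ for every $\theta\in\Theta$.*

## 4 EVALUATION ON WORST-CASE NETWORKS

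We now compare these guarantees with the best possible ones. Say that a design *hides TE of size $\Delta$* from given data if every test of $\mathcal T=0$ against $\mathcal T\ge\Delta$ errs with probability above $1/3$ on some network in $\Theta$. By Markov's inequality, every estimator then has worst-case mean absolute error at least $\Delta/6$.

**Theorem 4.** *Let $D\ge C$. In each of (a)–(c), for every $\tau\ge C\log D$, there is a design with binary readouts, $\mu=1/640$ and $\log\Gamma\le C\log D$ that hides TE of size $1/200$:*

*(a) from $Z_1^n$, when $n\le c(\sqrt{D\tau}+\tau)$;*

*(b) from $V_1^n$, when $n\le c(D+\tau)$;*

*(c) from $Z_1^n$, when $n\le c\tau$, with $\Gamma=1$.*

*Furthermore:*

*(d) There is a design with the $5$-sparse family, $\tau=2$, $\mu=4^{-11}$ and $\log A\le C\log D$ that hides TE of size $c\log A$ from $Z_1^n$, when $n\le c\sqrt{D/\log D}$.*

Theorem 1 applies to the design in (b). When $\tau$ is polylogarithmic in $D$, recording the other series therefore gives a nearly quadratic saving, although they do not appear in (1).

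Parts (a) and (b) use parity hashes. Part (d) shows that the square root persists for sparse dependencies, provided that deterministic series and larger readouts are allowed. We prove no square-root lower bound for networks that are both sparse and noisy in every series.

### 4.1 THE CONSTRUCTION

The target will display secret parities of either its own past or the past of the source. Each parity is spread over many series, too weakly to be identified from any of them.

Let $M=2^r$, let $J,g,L$ be positive integers, and let $\beta\in(0,1/2]$ satisfy $gL\beta^2\ge4$. Put $q=2\lceil\log_2(MJ)\rceil+200$. For each $(a^*,j)\in\mathbb F_2^r\times\{1,\dots,J\}$ there is a *group* of $g$ series. The group has a secret $v\in\mathbb F_2^q$, and each member $i$ has a secret $u_i\in\mathbb F_2^r$.

An *episode* draws an index $a\in\mathbb F_2^r$ and strings $w^0,w^1\in\mathbb F_2^{q+J}$, independently and uniformly. Under hypothesis $\sigma\in\{0,1\}$, the group's sign is
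$$s=(-1)^{\,w^\sigma_{q+j}+\langle v,(w_1^\sigma,\dots,w_q^\sigma)\rangle}.$$
Member $i$ emits $L$ independent signs with mean
$$\beta\,s\,(-1)^{\langle u_i,\,a+a^*\rangle}.\tag{5}$$

A group is *active* if $a^*=a$, in which case all its members lean toward $s$. The $j$-th *answer* is the majority of the $gL$ emissions of the active group $(a,j)$, with ties decided by the first emission. By Hoeffding's inequality it differs from $s$ with probability at most $e^{-2}$. By symmetry, this error is independent of the index and strings. We will use $h(e^{-2})<\log2-1/4$.

The target displays $a$ and $w^0$, and later the answers. The source displays $w^1$. Under $\sigma=0$ the two are independent. Under $\sigma=1$ the answers can be predicted only with the source.

## 5 CONCLUSIONS

For fully observed binary networks satisfying (A1) and (A2), the worst-case cost of estimating TE is $\sqrt{D\tau}+\tau$, up to a logarithm, in the regime of the table in Sec. 1. The polynomial dependence on $D$ comes from not knowing which hash functions drive the series, and it disappears when they are known. We have not optimized the dependence on $\varepsilon$ or $\mu$. Efficient algorithms for subclasses, and extensions to real-valued series, remain open.

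## A THEORETICAL PROOFS

### A.1 FORECASTING THE READOUTS

**Lemma 1.** *Let $Z,U,W$ be finite-valued. Suppose $P(z\mid w)\le(1+\delta)P(z\mid w')$ for all $z$ and all possible $w,w'$. Then*
$$I(Z;U)-I(Z;U\mid W)\le\delta\sqrt{I(Z;U)\,I(W;U)}.$$

*Proof.* Sums run over $z$ with $P(z)>0$. Put
$$N(u,w)=\sum_z\frac{P(z\mid w)P(z\mid u)}{P(z)},\qquad \tilde P(z\mid u,w)=\frac{P(z\mid w)P(z\mid u)}{P(z)N(u,w)}.$$
For every possible $(u,w)$, $\tilde P$ is a probability law. Hence
$$0\le\mathbb E\log\frac{P(Z\mid U,W)}{\tilde P(Z\mid U,W)}=I(Z;U\mid W)-I(Z;U)+\mathbb E\log N.$$
It therefore suffices to bound $\mathbb E(N-1)$. We have
$$N(u,w)-1=\sum_z\frac{P(z\mid w)-P(z)}{P(z)}\,\big(P(z\mid u)-P(z)\big).$$
The function $w\mapsto P(z\mid w)/P(z)$ has mean $1$ and oscillation at most $\delta$. Its conditional mean given $U=u$ is thus within $\delta\,\mathrm{TV}(P_{W\mid u},P_W)$ of $1$. Consequently
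$$\mathbb E[N-1\mid U=u]\le2\delta\,\mathrm{TV}(P_{W\mid u},P_W)\,\mathrm{TV}(P_{Z\mid u},P_Z).$$
Apply Pinsker's inequality to both factors, then Cauchy–Schwarz over $u$. □

*Proof of Theorem 2.* Draw $\theta$ from any finitely supported prior on $\mathcal P$, and put $W_i=w_i(\theta)$. The labels need not be independent. For a coordinate $j=(t,i)$, let $Z_{<j}$ denote all earlier coordinates. Since $U_k$ is a function of $B_{\le k}$, the chain rule gives
$$\begin{aligned}I(\theta;U_k\mid B_{<k})&=H(U_k\mid B_{<k})-H(U_k\mid\theta,B_{<k})\\&=\sum_{j\in B_k}\big[I(Z_j;U_k\mid Z_{<j})-I(Z_j;U_k\mid\theta,Z_{<j})\big].\end{aligned}$$
Since $W_i$ is a function of $\theta$,
$$I(Z_j;U_k\mid\theta,Z_{<j})\ge I(Z_j;U_k\mid W_i,Z_{<j})-I(Z_j;\theta\mid W_i,Z_{<j}).$$
The last term is at most $1/(KLD)$, by assumption 2 and convexity of KL.

Given $Z_{<j}=x$, the laws of $Z_j$ given $W_i$ are mixtures of laws that satisfy assumption 1. So Lemma 1 applies. Averaging over $x$ with Cauchy–Schwarz, the $j$-th bracket is at most $\delta\sqrt{a_jb_j}+1/(KLD)$, where
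$$a_j=I(Z_j;U_k\mid Z_{<j}),\qquad b_j=I(W_i;U_k\mid Z_{<j}).$$

Now sum over all blocks. The first budget is
$$\sum_ja_j=\sum_kH(U_k\mid B_{<k})\le KL\log A.$$
For the second, data processing and the chain rule give $b_j\le I(W_i;B_k\mid Z_{<j})\le I(W_i;B_k\mid B_{<k})$. Each series has $L$ coordinates per block, so
$$\sum_jb_j\le L\sum_i\sum_kI(W_i;B_k\mid B_{<k})\le L\sum_iH(W_i)\le LDR.$$
By Cauchy–Schwarz,
$$\sum_kI(\theta;U_k\mid B_{<k})\le\delta L\sqrt{KDR\log A}+1.\tag{6}$$

We finish with the standard passage from Bayes to minimax risk (cf. Haussler, 1997). The left side of (6) is the average loss of the posterior predictive forecasts. Mixing each with the uniform law, with weight $1/(K+1)$, adds at most $K\log(1+1/K)\le1$.

Forecasts bounded below by $A^{-L}/(K+1)$ form a compact convex set. On this set the average loss is continuous and convex, and it is linear in the prior. Under these conditions, the minimax theorem of Fan (1953) exchanges the minimum over forecasts with the supremum over finitely supported priors. This proves (4). □

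### A.2 TWO CONSEQUENCES OF MIXING

For $O\in\{Y,V\}$, put $G_O=\sum_{t=1}^LH(Y_t\mid O_1^{t-1})$, so that $F=G_Y-G_V$. Let $G_{O\mid W}$ be the same sum with additional conditioning on $W$. The chain rule gives
$$0\le G_O-G_{O\mid W}=\sum_tI(Y_t;W\mid O_1^{t-1})\le I(V_1^L;W).\tag{7}$$
Write $P^{(s)}$ for the law of $V_1^L$ given $S_0=s$.

**Lemma 2.** *Under (A1), $|F(P^{(s)})-L\mathcal T|\le10\tau\log A$ for every state $s$ and every $L$.*

*Proof.* Start two copies of the chain from arbitrary laws. Couple them maximally every $\tau$ steps, and keep them together once they meet. They agree from a time $\tau N$ onward, where $N\ge1$ and $\mathbb EN\le2$.

Let $W$ consist of $N$ and both readout sequences up to time $\tau N$. Then
$$H(W)\le2\log2+4\tau\log A\le5\tau\log A.$$
The two copies have the same $G_{O\mid W}$. By (7), $G_O$ varies by at most $5\tau\log A$ over initial laws.

Under stationarity, the Markov property gives
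$$H(Y_t\mid O_1^{t-1},S_0)\le H(Y_1\mid O_{\le0})\le H(Y_t\mid O_1^{t-1}).$$
Thus $L\,H(Y_1\mid O_{\le0})$ lies between the smallest and largest values of $G_O$, and so within $5\tau\log A$ of each value. Subtract the cases $O=Y$ and $O=V$. □

**Lemma 3.** *Assume (A1). Let $E$ be an event about $(S_{t-1},Z_t)$ with stationary probability at least $\mu$. In $N\ge2\tau/\mu$ consecutive steps, $E$ occurs at least $N\mu/8$ times, except with probability at most $N\exp(-N\mu^2/(64\tau))$.*

*Proof.* Put $d=1+\tau\lceil\log_2(2/\mu)\rceil\le2\tau/\mu$. Iterating (A1) shows that, given the past up to time $t-d$, the event has probability at least $\mu/2$ at time $t$. In each residue class modulo $d$, its count therefore dominates a binomial variable with mean at least $N\mu/(4d)$. By Chernoff's bound, this count is below $N\mu/(8d)$ with probability at most $e^{-N\mu/(32d)}$. Take a union bound over the $d\le N$ classes. □

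### A.3 UNKNOWN HASH FUNCTIONS

*Proof of Theorem 1.* We take $L=\lceil\tau/\varepsilon\rceil$ and prove an error bound of $C\varepsilon\log A$. Rescaling $\varepsilon$ then gives the theorem. By (3), there are at least $n/4$ training times, $KL\ge n/4$, and $K\ge\varepsilon^{-2}$.

**The true network survives screening.** Condition (a) holds almost surely. There are at most $2D\Gamma^2\mu^{-2}$ cells. By Lemma 3 and (3), with probability at least $1-1/(2n)$, each possible cell occurs at least $n\mu/32$ times in training. This gives (b).

Fix $i,f',b,b'$. Whether $(f_i,f')=(b,b')$ is determined before $Z_t^i$ is drawn. The outcomes at successive such times are therefore an initial segment of an i.i.d. sequence with law $p_i(\cdot\mid b)$. By Hoeffding's inequality, for each $N\ge n\mu/32$, the frequency in the first $N$ terms errs by more than $\gamma$ with probability at most $2e^{-4\Lambda}$. A union bound over at most $nD\Gamma\mu^{-2}$ choices gives (c). Altogether, the true network lies in $\hat\Theta$ with probability at least $1-1/n$.

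**Theorem 2 applies to the survivors.** Fix a first half for which the true network survives. Let $\mathcal P$ be the conditional laws of the next $KL$ steps under the networks in $\hat\Theta$.

Take $\theta,\theta'\in\hat\Theta$, a history possible under both, and the next coordinate, belonging to series $i$. Let $b,b'$ be its codes under $f_i,f_i'$. Let $p,p'$ be the two probabilities of an outcome $z$.

If $p>0$, the cell $(b,b',z)$ is possible under $\theta$, so it occurs in training by (b). By (a) it is then possible under $\theta'$, and (A2) gives $p'\ge\mu$. By (c), both $p$ and $p'$ are within $\gamma$ of the same empirical frequency. Hence $p\le(1+2\gamma/\mu)p'$, which also holds if $p=0$. Assumption 1 holds with $\delta=2\gamma/\mu$.

Let the label $w_i$ record $f_i$. For each code $b$, let it also record whether $p_i(+1\mid b)$ is $0$ or $1$, and otherwise its interval in a grid of mesh $\mu/(nD)$. At a common history, two laws with the same label are either equal or have parameters in $[\mu,1-\mu]$ within one mesh. Bounding KL by $\chi^2$, their divergence is at most $2\mu/(nD)^2\le1/(KLD)$. Assumption 2 holds with $R=3\Lambda/\mu$.

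All remaining expectations are conditional on the first half. By Theorem 2 and (3), the total loss $\mathcal E=\sum_k\mathbb E\,\mathrm{KL}(P_k\Vert Q_k)$ of the true network satisfies
$$\frac{\mathcal E}{KL}\le\frac{C\Lambda\sqrt{DL\log A}}{\mu^2n}+\frac8n\le C\varepsilon\log A.\tag{8}$$

**From forecasts to TE.** Write $\phi(P_k;U_k)-\phi(Q_k;U_k)=\alpha_k^V-\alpha_k^Y$, where, with time indexed within the block,
$$\alpha_k^O=\sum_t\log\frac{P_k(Y_t\mid O_1^{t-1})}{Q_k(Y_t\mid O_1^{t-1})}.$$
Given the earlier data, the chain rule and data processing show that $\alpha_k^O$ has mean at most $\mathrm{KL}(P_k\Vert Q_k)$. Also $\mathbb Ee^{-\alpha_k^O}\le1$, since each successive factor has conditional mean at most $1$. As $|x|\le x+e^{-x}$,
$$\sum_k\mathbb E\,|\phi(P_k;U_k)-\phi(Q_k;U_k)|\le2\mathcal E+2K.\tag{9}$$

For any law $p$ on at most $A$ points, $\mathbb P_{\xi\sim p}(-\log p(\xi)>\log A+x)\le e^{-x}$. Each of the $2L$ log probabilities in $\phi(P_k;U_k)$ therefore has second moment at most $C\log^2A$. The martingale differences $\phi(P_k;U_k)-F(P_k)$ thus have variance at most $CL^2\log^2A$.

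Finally, $P_k=P^{(s)}$ for the state $s$ preceding block $k$. Combining Lemma 2 with (8) and (9),
$$\mathbb E|\hat{\mathcal T}-\mathcal T|\le\frac{2\mathcal E}{KL}+\frac2L+\frac{C\log A}{\sqrt K}+\frac{10\tau\log A}{L}\le C\varepsilon\log A.$$
Clipping cannot increase the error. Failure of screening adds at most $(\log A)/n$. □

### A.4 KNOWN HASH FUNCTIONS

*Proof of Theorem 3.* Take $L=\lceil\tau/\varepsilon\rceil$, $K=\lceil\varepsilon^{-2}\rceil$ and $m=\lceil1/(\varepsilon\mu)\rceil$. Again an error bound of $C\varepsilon\log A$ suffices.

Following Billingsley (1961), give each bin $(i,b)$ an independent i.i.d. sequence with law $p_i(\cdot\mid b)$. Generate the record after time $\ell$ by reading the next unused term of the relevant sequence. Synthetic runs reach only bins of positive stationary probability. By Lemma 3, with probability at least $1-1/n$, each such bin is visited at least $n\mu/16\ge KLm$ times. At a cost of $(\log A)/n$, we may therefore build the tables directly from these sequences.

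Condition on $S_\ell=s$ and fix one table. For each triple $j=(i,b,t)$ whose bin has positive stationary probability, let $\Pi_j$ be the empirical law of its $m$ outcomes. Let $\xi_j$ be a draw from $\Pi_j$. The pairs $(\Pi_j,\xi_j)$ are independent, and $\xi_j$ has law $p=p_i(\cdot\mid b)$.

The synthetic readouts $U$ are a function of $\xi$, and each $\xi_j$ is read at most once. Hence $U$ has law exactly $P^{(s)}$, while its law given $\Pi$ is $\hat P_k$.

Consider the channel from $\xi_j$ to $\Pi_j$. An input law $\nu\ll p$ produces the density $\sum_z\Pi_j(z)\nu(z)/p(z)$ relative to the law of $\Pi_j$. This is an average of $m$ independent terms, so the output has $\chi^2$ divergence $\chi^2(\nu\Vert p)/m$. By (A2) and Pinsker's inequality, this is at most $\mathrm{KL}(\nu\Vert p)/(m\mu)$. Thus $I(W;\Pi_j)\le\varepsilon I(W;\xi_j)$ for every Markov chain $W-\xi_j-\Pi_j$.

Such bounds tensorize (cf. Ahlswede and Gács, 1976). Explicitly, independence and data processing give
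$$I(U;\Pi)=\sum_jI(U,\Pi_{<j};\Pi_j)\le\sum_jI(U,\xi_{<j};\Pi_j)\le\varepsilon\sum_jI(U,\xi_{<j};\xi_j)=\varepsilon H(U).$$
By (7), $|\mathbb EF(\hat P_k)-F(P^{(s)})|\le\varepsilon L\log A$. The $K$ values $F(\hat P_k)/L$ are independent and lie in $[0,\log A]$, so their average has standard deviation at most $\varepsilon\log A$. Lemma 2 completes the proof. □

### A.5 LOWER BOUNDS

The next lemma uses soft covering (Wyner, 1975) with pairwise independent codewords, as in the leftover hash lemma (Impagliazzo et al., 1989).

**Lemma 4.** *In the construction of Sec. 4.1, draw all secrets independently and uniformly, and run $N\le M/4$ episodes. Observe all indices and strings, together with either*

*(i) all emissions, where $g=M$ and $\beta^2=4/(ML)$; or*

*(ii) only the emissions of active groups, for any $g,\beta$.*

*Then the laws of the observations under $\sigma=0$ and $\sigma=1$ are within total variation $1/4$.*

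*Proof.* Define a reference experiment by replacing every group's sign in every episode with an independent fair sign. It does not depend on $\sigma$. We show that each hypothesis is within $1/8$ of it. Given the indices and strings, the groups are independent in both experiments, so we may add their total variation distances.

Fix the indices $a_1,\dots,a_N$ and one group. For a vector $\mathbf s\in\{\pm1\}^N$ of group signs, let $P_{\mathbf s}$ be the law of the group's observed emissions, averaged over the $u_i$. Given the strings, the true law is $2^{-q}\sum_vP_{\mathbf s(v)}$. The reference law is $\mathbb E_{\mathbf s}P_{\mathbf s}$ for uniform $\mathbf s$.

As the strings vary, the vectors $\mathbf s(v)$ are uniform and pairwise independent. For any positive law $Q$, a variance bound and Cauchy–Schwarz give
$$2\,\mathbb E\,\mathrm{TV}\le\sum_o\sqrt{2^{-q}\,\mathbb E_{\mathbf s}P_{\mathbf s}(o)^2}\le\Big(2^{-q}\,\mathbb E_{\mathbf s}\sum_o\frac{P_{\mathbf s}(o)^2}{Q(o)}\Big)^{1/2}.\tag{10}$$

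Suppose the group is active in $N_*$ episodes. Let $Q$ be the product of the reference law on those episodes and the uniform law on any other observed emissions. Active emissions do not involve the $u_i$, so the last sum factors. Its active factor is at most $2^{N_*}$.

In case (i), each member also contributes an inactive factor. With $u,u'$ independent and uniform, it equals
$$\mathbb E_{u,u'}\prod_{e:\,a_e\ne a^*}\big(1+\beta^2(-1)^{\langle u+u',\,a_e+a^*\rangle}\big)^L\le\mathbb E_ue^{\Xi},\qquad\Xi=\frac4M\sum_{e:\,a_e\ne a^*}(-1)^{\langle u,\,a_e+a^*\rangle}.$$
Let $\rho$ be the number of ordered pairs $(e,e')$ with $a_e=a_{e'}$. Then $|\Xi|\le1$, $\mathbb E\Xi=0$ and $\mathbb E\Xi^2\le16\rho/M^2$. Since $e^x\le1+x+x^2$ on $[-1,1]$, the $M$ members together contribute at most $e^{16\rho/M}$.

Now average over the indices. We have $\mathbb E\rho\le N+N^2/M\le M/2$, so $\mathbb P(\rho>8M)\le1/16$. Also $\mathbb E2^{N_*/2}\le(1+1/M)^N\le2$. Summing (10) over the $MJ$ groups, the distance to the reference is at most
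$$\tfrac1{16}+MJ\,2^{-q/2}e^{64}\le\tfrac18.\qquad\square$$

*Proof of Theorem 4.* If two priors on $\Theta$ give data laws within total variation $1/4$, every test between them errs with probability at least $3/8$ on some network. In each design, unused series are independent fair signs with a constant hash.

**Part (c).** Let $\ell=\lfloor\tau/2\rfloor$ and let $X$ be a fair series. Let $Y$ be a series with hash $X_{t-\ell}$, which it copies with probability either $1/2$ or $3/4$ and otherwise negates. The state forgets its start in $2\ell$ steps, and (A2) holds. Any $\ell$ consecutive observations are uniform in both cases. The TE is $0$ in the first case and $\log2-h(1/4)>1/200$ in the second.

This also proves (a) and (b) when $\tau>D/24$. For those parts, assume from now on that $\tau\le D/24$.

**Embedding episodes in time.** Put $J=L=\lfloor\tau/22\rfloor$ and $\ell=10L+1$.

- For (a), take $g=M$ and $\beta^2=4/(ML)$, with $M$ the largest power of two such that $M^2L\le D/2$.
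- For (b), take $g=1$ and $\beta=1/2$, with $M$ the largest power of two such that $ML\le D/2$.

In both cases $M\ge16$, and the groups occupy at most $D/2$ series. Since $\tau\ge C\log D$, we have $r+q\le2L$, and $L$ exceeds any required constant.

Add $\lceil\log_2(10L)\rceil$ fair series. A *marker* occurs when they all equal $+1$, which has probability $\kappa\in(1/(20L),1/(10L)]$. An episode occupies the $5L$ steps after a marker, provided no marker occurred in the $5L$ steps before it. Episodes do not overlap. Add two further fair series $W^0,W^1$. An episode has three phases.

1. For $3L$ steps, $W^0$ supplies $a$ and $w^0$, and $W^1$ supplies $w^1$.
2. For $L$ steps, the members emit according to (5). At all other times they emit fair signs.
3. For $L$ steps, $Y$ displays the answers.

Outside phase 3, set $Y_t=W_t^0$. At all times, set $X_t=W_t^1$. Both are functions of $S_t$ that do not involve the secrets or $\sigma$.

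**The assumptions hold.** A member's hash is $0$ outside phase 2, and is the sign of (5) within it. Its family is indexed by $(\sigma,v,u_i)$, so $\log\Gamma\le C\log D$. The state forgets its start in $2\ell\le\tau$ steps, which gives (A1).

Phases 2 and 3 each have stationary probability $L\kappa(1-\kappa)^{5L}\in[1/40,1/10]$. Within phase 2, any two hashes are affine functions of fair bits, so each possible pair of values has conditional probability at least $1/4$. Each outcome has conditional probability at least $1/4$. Thus (A2) holds with $\mu=1/640$.

**The TE values differ.** Under $\sigma=0$, $X$ and $Y$ are independent, so $\mathcal T=0$.

Under $\sigma=1$, each answer is masked by its own fair bit $w^1_{q+j}$, so $Y$ is i.i.d. and fair. Given the markers and the joint past, the entropy of $Y_t$ in phase 3 is at most $h(e^{-2})$. Apply (7) to an increasingly long block, with $W$ the markers in that block and the $\ell$ steps before it. Conditioning on them changes the entropy rate by at most $h(\kappa)$. For every choice of secrets, therefore,
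$$\mathcal T\ge\tfrac1{40}\cdot\tfrac14-h(\kappa)\ge\tfrac1{200}.$$

**Parts (a) and (b).** If $n\le ML/2$, the record meets at most $n/(5L)+2\le M/4$ episodes. Condition on the marker series. In (a), $Z_1^n$ is a function of the observations in Lemma 4(i) and independent fair signs. In (b), the same holds for $V_1^n$ and Lemma 4(ii). The claims follow because $ML\ge\sqrt{DL/8}$ in (a), and $ML\ge D/4$ in (b).

**Part (d).** Let every time step be a separate episode, with $L=1$, $J=r$, $g=M$ and $\beta^2=4/M$. Take the largest $M=2^r$ with $M^2r\le D/2$. For large $D$, we have $q\le3r$ and $M\ge c\sqrt{D/\log D}$.

Fair series supply $a_t,w_t^0,w_t^1$. Split the first $q$ bits of each string into three pieces of length at most $r$, and regard $a_t$ as a seventh piece. Add at most $7M$ deterministic series that list all parities of each piece. Each can be computed from at most two earlier coordinates of the same time step. A member then reads five coordinates: the mask $w^\sigma_{q+j}$, three parities of $w^\sigma$, and one parity of $a$.

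The $Z_t$ are i.i.d., so (A1) holds with $\ell=\tau=2$. A cell specifies at most $11$ coordinates. The coordinates that are not members are affine functions of fair bits, and each member outcome has conditional probability at least $1/4$. Thus (A2) holds with $\mu=4^{-11}$.

Set $X_t=w_t^1$, and let $Y_t$ consist of $a_t$, $w_t^0$ and the answers of episode $t-1$. Then $\log A\le10r\log2$. Under $\sigma=0$, independence gives $\mathcal T=0$. Under $\sigma=1$, the answers are uniform given the target's past, and have entropy at most $r\,h(e^{-2})$ given the joint past. Hence $\mathcal T\ge r/4\ge c\log A$. Lemma 4(i) applies whenever $n\le M/4$. □
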